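# THE MINIMUM SPANNING TREE PROBLEM WITH RANDOM CONFLICT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum spanning tree problem with conflict constraints when each pair of edges conflicts independently with probability $q$. An instance is unlikely to be feasible if some contraction of the graph has few conflict free spanning trees in expectation. We prove a converse. For every $\epsilon>0$ there is a constant $K$ with the following property. If a graph is $2K$-edge-connected, and every contraction with $k+1\ge2$ vertices has at least $K\exp(\epsilon k)$ conflict free spanning trees in expectation, then the instance is feasible with probability at least $1-\epsilon$. The factor $\exp(\epsilon k)$ cannot be omitted, and the theorem extends to all matroids of large strength. Consequently, graphs whose edge connectivity tends to infinity, however slowly, have a sharp feasibility threshold that can be computed in polynomial time. For the complete graph with independent uniform costs, the optimal cost is asymptotic to $\exp(qn/2-1)$ whenever $\ln n\ll\exp(qn/2)\ll n$.

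*Key words and phrases.* Minimum spanning tree, conflict graphs, sharp threshold, matroids, second moment method.

## 1. Introduction

An instance of the *minimum spanning tree problem with conflict constraints* (MSTC) consists of a connected graph $G=(V,E)$ with $n$ vertices and $m$ edges, costs $c_e$, and a set $S$ of pairs of edges. Parallel edges are allowed. A set of edges is *conflict free* if it contains no pair from $S$, and one seeks a cheapest conflict free spanning tree. The problem is due to Darmann, Pferschy and Schauer [9].

Zhang, Kabadi and Punnen [19] showed that deciding feasibility is NP-complete. They gave Lagrangian lower bounds and an infeasibility test, and ran these on instances with random conflict pairs. Of the 49 instances in their Table 3, three were found feasible, 22 were proved infeasible, and 24 were left undecided. This suggests a question: *how many random conflicts can a given graph bear, and which feature of the graph determines that number?*

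Earlier results give partial information. A theorem of Aharoni and Berger [2] implies feasibility when $G$ has $2\Delta$ disjoint spanning trees and no edge is in more than $\Delta$ conflicts. This reaches only $q=O(1/n)$. The Park–Pham theorem [17] determines the critical value of $1-q$ up to a logarithmic factor, which says nothing when $q$ is small. Frieze and McKay [13] studied rainbow spanning trees of random graphs, where the conflicts are transitive and matroid intersection applies.

The closest work is that of Frieze [12] and of Dani and Moore [8] on the independence number of a random graph. This is our question for uniform matroids, and for those matroids the error term of [8] is more precise than ours. Their arguments use the symmetry of the uniform matroid. We know of no corresponding result for spanning trees of a general graph.

We show that, for highly edge-connected graphs, the answer is given by the numbers of spanning trees of at most $n-1$ contractions of $G$. The connectivity required is a constant independent of $n$, and no regularity or expansion is assumed. For simple graphs whose edge connectivity tends to infinity and is comparable to the average degree, the threshold takes the form
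$$qn=\frac2n\sum_{v\in V}\ln\deg(v)+o(1).$$

Section 2 states the main theorem and derives its consequences. Sections 3 and 4 contain the proof. Section 5 treats the optimal cost on the complete graph and the lower bounds of [19]. Section 6 returns to the test problems, and Section 7 lists open questions.

We write $x(A)=\sum_{e\in A}x_e$ and $x^A=\prod_{e\in A}x_e$, and *whp* means with probability tending to 1.

## 2. Contractions and the feasibility threshold

Let $M$ be a loopless matroid of rank $r\ge1$ on a set $E$ of $m$ elements. For a graph, the bases are the spanning trees and $r=n-1$. Each pair of elements belongs to $S$ independently with probability $q\in(0,1)$, and we put
$$\lambda=-\ln(1-q).$$
The instance is *feasible* if some base is conflict free.

A *contraction* is a matroid $N=M/F$, where $F\ne E$ is a flat. For a graph, it is obtained by shrinking disjoint connected vertex sets and deleting loops. Let $\tau(N)$ be the number of bases of $N$. If $N$ has rank $k$, its expected number of conflict free bases is
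$$\Phi(N)=\tau(N)\exp\left(-\lambda\tbinom k2\right).$$
Every base of $M$ contains a base of $N$, so
$$\Pr[\text{feasible}]\le\Phi(N).\tag{1}$$
The *strength* $\sigma$ of $M$ is the minimum of $|E(N)|/\operatorname{rk}(N)$ over all contractions. A $\kappa$-edge-connected graph has $\sigma\ge\kappa/2$.

Let $x$ minimize $\sum_ex_e^2$ over the base polytope. This is Fujishige's lexicographically optimal base [14], and it can be computed in polynomial time. Chekuri, Vondrák and Zenklusen [7] proved that for any point $x$ of the base polytope there is a random base $B^\circ$ with
$$\Pr[e\in B^\circ]=x_e,\qquad \Pr[P\subseteq B^\circ]\le x^P\quad\text{for all }P\subseteq E.\tag{2}$$
Our $x$ minimizes the linear function $\langle x,\cdot\rangle$ over the polytope. Hence $B^\circ$ is always a minimum weight base for the weights $x$, and it meets each set $\{e:x_e\le t\}$ in a basis of that set. It follows that all $x_e$ are positive and that these sets are flats.

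Call $h_e=-\ln x_e$ the *height* of $e$. For real $u$ put
$$E_u=\{e:h_e<u\},\qquad F_u=E-E_u,\qquad N_u=M/F_u.$$
Then $B^\circ\cap E_u$ is a base of $N_u$, so $N_u$ has rank $k(u)=x(E_u)$. The matroids $N_u$ of positive rank are the *principal contractions*. There are at most $r$ of them, and $M$ is one.

On the smallest principal contraction, $x$ is constant and equal to its maximum. Thus $x_e\le1/\sigma$ for all $e$. Since $B^\circ$ contains a base of every contraction $N$, (2) gives
$$\tau(N)\ge\sigma^{\operatorname{rk}(N)}.\tag{3}$$

**Theorem 1.** *For every $\epsilon\in(0,1)$ there is a constant $K$ such that the following holds for all $M$ and $q$. If $\sigma\ge K$ and*
$$\Phi(N)\ge K\exp(\epsilon\operatorname{rk}(N))$$
*for every principal contraction $N$, then the instance is feasible with probability at least $1-\epsilon$.*

We first give the consequences. For $r\ge2$ define
$$\lambda^*(M)=\min\left\{\frac{\ln\tau(N)}{\binom{k}{2}}:\ N\text{ is a principal contraction of rank }k\ge2\right\}.$$
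For a graph, the matrix-tree theorem gives $\lambda^*$ from at most $n-1$ determinants.

**Corollary 2.** *Fix $\epsilon\in(0,1)$ and consider matroids with $r\ge2$ and $\sigma\to\infty$. The instance is feasible whp if $\lambda\le(1-\epsilon)\lambda^*$, and infeasible whp if $\lambda\ge(1+\epsilon)\lambda^*$.*

*Proof.* In the first case, (3) gives $\Phi(N)\ge\tau(N)^\epsilon\ge\sigma^{\epsilon\operatorname{rk}(N)}$ for every principal $N$. Theorem 1 then applies with an arbitrarily small error. In the second case, the minimizing $N$ has $\Phi(N)\le\tau(N)^{-\epsilon}\to0$, and we use (1). □

The minimum need not be attained at $G$. Take a path with $2k$ edges, and replace half of them by $d$ parallel edges each and the rest by $d^{10}$ each. For large $k$, counting the trees of $G$ suggests a threshold near $5.5(\ln d)/k$, whereas $\lambda^*\sim2(\ln d)/k$.

Corollary 2 also applies to the quadratic bottleneck spanning tree problem discussed in [19]. Give the unordered pairs of distinct edges independent uniform weights in $[0,1]$. The optimum is at most $t$ exactly when some tree avoids all pairs heavier than $t$. So, as $\sigma\to\infty$, the optimum is $\exp(-(1+o(1))\lambda^*)$ whp.

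When $m/r$ is comparable to $\sigma$, it is enough to count the bases of $M$ itself.

**Corollary 3.** *Fix $A\ge1$ and $\epsilon>0$.*

*(a) Suppose that $\sigma\to\infty$, $r\to\infty$ and $m\le A\sigma r$. If $\Phi(M)\ge\exp(\epsilon r)$, the instance is feasible whp.*

*(b) Consider simple graphs with edge connectivity $\kappa\to\infty$ and $m\le A\kappa n$, and let $g=\frac1n\sum_v\ln\deg(v)$. The instance is feasible whp if $qn\le2g-\epsilon$, and infeasible whp if $qn\ge2g+\epsilon$.*

*Proof.* (a) By increasing $q$, we may assume $\Phi(M)=\exp(\epsilon r)$. Since $\sigma^r\le\tau(M)\le(3A\sigma)^r$, we have $\lambda(r-1)/2=\ln\sigma+O(1)$. Choose $\alpha\in(0,1/4)$ with $(3A/\alpha)^\alpha\le\exp(\epsilon/2)$, and let $N$ be a contraction of rank $k=r-l$.

If $l\ge\alpha r$, then (3) gives $\ln\Phi(N)\ge k(\alpha\ln\sigma-O(1))$. If $l<\alpha r$, then
$$\tau(M)\le\tbinom ml\tau(N)\le\exp(\epsilon r/2)\,\sigma^l\,\tau(N).$$
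In this case we also have $\lambda\binom r2-\lambda\binom k2\ge\lambda kl\ge l\ln\sigma$ for large $\sigma$. Hence $\Phi(N)\ge\exp(\epsilon r/2)$. So Theorem 1 applies with an arbitrarily small error.

(b) Kostochka [15] proved that a connected simple graph of minimum degree $\delta\ge2$ satisfies
$$ng-O(n\ln^2\delta/\delta)\le\ln\tau(G)\le ng.$$
Thus $\ln\Phi(G)=\mp\epsilon n/2+o(n)$ when $qn=2g\pm\epsilon$. Apply (a), (1) and monotonicity in $q$. □

A uniform random graph with $m\ge n\ln n$ edges whp has edge connectivity of order $m/n$, and almost all its degrees are $(2+o(1))m/n$ [6]. Its threshold is therefore $qn=2\ln(2m/n)+o(1)$.

Some assumption on the strength is needed in Corollary 2. A cycle has $\lambda^*\sim2(\ln n)/n^2$. However, two disjoint conflict pairs make it infeasible, and these appear whp once $qn^2\to\infty$.

The exponential factor in Theorem 1 is also needed. Replace each edge of an $r$-edge path by a bundle of $d\ge2$ parallel edges, and let $1-q=d^{-2/r}$. Then $\sigma=d$, and $\Phi(N)\ge d$ for every contraction. Mark one edge in each bundle. In a conflict free tree with the most marked edges, each unused marked edge conflicts with a tree edge of another bundle. The expected number of conflict free trees with this last property is
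$$d\left(1-(1-1/d)(1-q)^{r-1}\right)^r\le d\left(1-\frac1{2d^2}\right)^r.$$
For any fixed $d$, this tends to zero as $r\to\infty$.

## 3. A distribution on bases with small overlaps

In this section we assume the hypotheses of Theorem 1, with $K\ge2$, and put $\eta=\epsilon/4$. We construct a distribution under which two independent bases rarely have a large intersection. The uniform distribution is unsuitable, since an edge of a highly connected graph can lie in nearly all spanning trees. We therefore split $M$ into minors and reweight each of them. We use several times the inequality
$$\sum_{l\ge0}\frac{y^l}{(l!)^2}\le\exp(2\sqrt y)\qquad(y\ge0).\tag{4}$$

Fix an integer $w$ with $(6\ln w+2)/w\le\eta$. For each integer $j$, divide $[jw^2,(j+1)w^2]$ into $w$ intervals of length $w$. Let $u_j$ be the left end of one on which $k(\cdot)$ increases least. Put $k_j=k(u_j)$ and $r_j=k_j-k_{j-1}$. By this choice,
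$$\sum_{i<j}\big(k(u_i+w)-k(u_i)\big)\le k_j/w.\tag{5}$$

The $j$th *block* is the minor $M_j=(M|F_{u_{j-1}})/F_{u_j}$. It has rank $r_j$, and its elements are those with heights in $[u_{j-1},u_j)$. Write $\tau_j=\tau(M_j)$, which is 1 for an empty block. A union of bases of the blocks is a base of $M$, and $B^\circ$ is always such a union. Thus $x(E(M_j))=r_j$, and
$$|E(M_j)|\le r_j\exp(u_j),\qquad \ln\tau_j\le r_j(u_j+1).\tag{6}$$

We first show that little is lost by using only these unions.

**Lemma 4.** *For every $j$ with $k_j\ge1$, we have $\tau(N_{u_j})\le2\exp(\eta k_j)\prod_{i\le j}\tau_i$.*

*Proof.* Write $N=N_{u_j}$ and $k=k_j$, and let $F'_u=E(N)-E_u$ for $u\le u_j$. Ranks are taken in $N$, so $\operatorname{rk}(F'_u)=k-k(u)$. For a base $B$ of $N$, put
$$D_B(u)=|B\cap E_u|-k(u)\ge0.$$
Since $\int_{-\infty}^{u_j}|B\cap E_u|\,du=ku_j-h(B)$, there is a number $H$, independent of $B$, such that
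$$x^B=\exp\left(-H+\int_{-\infty}^{u_j}D_B(u)\,du\right).$$
Every value $B$ of $B^\circ\cap E(N)$ has $D_B=0$, so (2) gives $\tau(N)\ge\exp(H)$. On the other hand, $\sum_Bx^B\le k^k/k!\le\exp(k)$. Hence at most $\exp(H-k)\le\tau(N)/2$ bases have $\int D_B>2k$. Call the other bases *regular*.

Let $B$ be regular. For $i<j$ and $u\in[u_i,u_i+w]$ we have
$$D_B(u)\ge D_B(u_i)-\big(k(u_i+w)-k(u_i)\big).$$
Integrating over these intervals and using (5), we get $\sum_{i<j}D_B(u_i)\le3k/w$.

For $i\le j$, choose a maximal subset $I_i$ of $B\cap E(M_i)$ that is independent in $M_i$. Then
$$|I_i|\ge|B\cap F'_{u_{i-1}}|-\operatorname{rk}(F'_{u_i})=r_i-D_B(u_{i-1}).$$
So the sets $I=\bigcup_iI_i$ and $Q=B-I$ satisfy $|Q|\le3k/w$.

Extend $I$ greedily to a base $B^*=I\cup P$ of $N$, scanning $B^\circ\cap E(N)$ in order of decreasing height. Since $B^\circ\cap F'_u$ spans $F'_u$,
$$|P\cap F'_u|=\operatorname{rk}(I\cup F'_u)-|I|\ge|Q\cap F'_u|\qquad\text{for all }u\le u_j.\tag{7}$$
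As $|P|=|Q|$, this implies $x^P\le x^Q$. Moreover, $I-F'_{u_i}$ is independent in $N/F'_{u_i}$. The equality in (7) therefore gives $|B^*\cap F'_{u_i}|=\operatorname{rk}(F'_{u_i})$ for all $i\le j$. Thus $B^*$ is a union of bases of blocks.

For each regular $B$, a possible outcome $P$ has probability at most $x^P\le x^Q$, and these probabilities sum to one. The triple $(B^*,P,Q)$ determines $B$. Also, the sum of $x^Q$ over all $l$-subsets of $E(N)$ is at most $k^l/l!$. Summing over regular $B$ gives
$$\frac{\tau(N)}2\le\prod_{i\le j}\tau_i\cdot\sum_{l\le3k/w}\binom kl\frac{k^l}{l!}.$$
By (4), the last sum is at most $w^{6k/w}\exp(2k/w)\le\exp(\eta k)$. □

Next we make the marginals small within a block, using exponential weights of the kind employed in [5]. Put $b=2+32/\eta^2$ and $\delta_j=\exp(-u_{j-1})$.

**Lemma 5.** *Each nonempty block has a distribution $\mu_j(B)\propto\exp(-y(B))$ on its bases, for some real vector $y$, such that every element has probability at most $b\delta_j$ and every base has probability at most $\exp(\eta r_j)/\tau_j$.*

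*Proof.* Let $Y$ be the set of elements whose probability under the uniform distribution exceeds $16\delta_j/\eta^2$. Then $|Y|\delta_j\le\eta^2r_j/16$.

Take a uniform base of $M_j$ and remove its elements in $Y$. Complete the remainder to a base using an independent sample of $B^\circ\cap E(M_j)$. The resulting distribution $\nu$ has marginals at most $b\delta_j/2$. Summing over the removed and added sets, and using (2) and (4), we find
$$\nu(B)\le\frac1{\tau_j}\sum_l\binom{r_j}l\binom{|Y|}l\delta_j^l\le\frac{\exp(\eta r_j/2)}{\tau_j}.$$

For $y\ge0$, let $\Xi(y)=\sum_B\exp(-y(B))$. Jensen's inequality with respect to $\nu$ gives
$$\ln\Xi(y)\ge\ln\tau_j-\eta r_j/2-b\delta_j\|y\|_1/2.\tag{8}$$
So $f(y)=\ln\Xi(y)+b\delta_j\|y\|_1$ attains its minimum over $y\ge0$. At a minimizer, its partial derivatives are nonnegative, which is the required bound on the marginals.

Finally, $f(y)\le f(0)$ and (8) give $b\delta_j\|y\|_1\le\eta r_j$. Using (8) again, $\ln\Xi(y)\ge\ln\tau_j-\eta r_j$. Since $\mu_j(B)\le1/\Xi(y)$, the lemma follows. □

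Call a random set $B$ with marginals $z$ *sub-Poisson* if
$$\mathbb E\,t^B\le\exp\Big(\sum_ez_e(t_e-1)\Big)\quad\text{for every positive vector }t.\tag{9}$$
Anari, Oveis Gharan and Vinzant [4] proved that $\ln\sum_Bt^B$ is concave on the positive orthant, where the sum is over the bases of any matroid. Bounding this function by a tangent plane, as in [3], shows that every distribution on bases with positive product weights is sub-Poisson.

Let $\mu$ be the distribution of the union of independent samples from the $\mu_j$, and let $z$ be its vector of marginals. Then $\mu$ is sub-Poisson. Every base in its support satisfies $z(B)\le v$, where $v=b\sum_jr_j\delta_j$. We claim that
$$\max_ez_e\to0\quad\text{and}\quad\min(\lambda,1)\,v\to0\qquad\text{as }K\to\infty,\tag{10}$$
uniformly in $M$ and $q$.

The first limit follows from $z_e\le b\exp(2w^2)x_e$ and $x_e\le1/K$. For the second, consider a nonempty block $M_j$, so that $u_j>\ln K$. The hypothesis and the count used in (6) give
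$$\lambda\tbinom{k_j}2\le\ln\tau(N_{u_j})\le k_j(u_j+1).$$
Hence $\min(\lambda,1)k_j\le2u_j+3$, and
$$\min(\lambda,1)\,v\le b\exp(2w^2)\sum_{j:\,u_j>\ln K}(2u_j+3)\exp(-u_j).$$
This proves (10), since $jw^2\le u_j<(j+1)w^2$.

Let $B,B'$ be independent samples from $\mu$, and put $Z=|B\cap B'|$.

**Lemma 6.** *There is a constant $C_0$, depending only on $\epsilon$, such that for every integer $k\ge1$,*
$$\Pr[Z\ge k]\le\exp\left(-\lambda\tbinom k2-\eta k-\Gamma/2+C_0/\lambda\right),$$
*where $\Gamma=\min\{\lambda k^2/2,\ \ln(K/2)\}$.*

*Proof.* Put $T=\eta+\lambda(k-\frac12)$ and $\Omega=\lambda k^2/2-\Gamma/2$. By Markov's inequality, it suffices to prove
$$\ln\mathbb E\exp(TZ)\le\Omega+C_0/\lambda.$$

The overlaps $Z_i$ within the blocks are independent. We bound each in two ways. First, conditioning on $B'$ and using (9),
$$\ln\mathbb E\exp(TZ_i)\le br_i\exp(T-u_{i-1}).\tag{11}$$
Second, at most $\binom{r_i}l\binom{|E(M_i)|}l$ bases of $M_i$ share exactly $r_i-l$ elements with a given base. So Lemma 5, (4) and (6) give
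$$\ln\mathbb E\exp(TZ_i)\le r_i(T+\eta)-\ln\tau_i+2r_i\exp\big((u_i-T)/2\big).\tag{12}$$

Define $A_j=\sum_{i\le j}\big(r_i(T+2\eta)-\ln\tau_i\big)$. If $k_j\ge1$, then Lemma 4 and the hypothesis of Theorem 1 give
$$A_j\le k_j(T-\eta)-\lambda\tbinom{k_j}2-\ln\frac K2=\frac{\lambda k^2}2-\frac{\lambda(k-k_j)^2}2-\ln\frac K2.$$
If $k_j=0$, then $A_j=0$. In both cases,
$$A_j\le\Omega-\lambda(k-k_j)^2/4.\tag{13}$$

Now let $j$ be the largest index with $u_j\le T-2\ln(2/\eta)$. Then $u_{j+l}=T+lw^2+O(1)$ for all $l\ge0$, with an implied constant depending only on $\epsilon$. Put
$$s=\max_{l\ge1}\frac{k_{j+l}-k_j}{l}.$$
Use (12) for $i\le j$ and (11) for $i>j$. For a sufficiently large constant $C=C(\epsilon)$, this gives
$$\ln\mathbb E\exp(TZ)\le A_j+C\sum_{l\ge1}2^{-l}r_{j+l}\le A_j+2Cs.$$
If $\lambda s\le48C$, then (13) bounds this by $\Omega+96C^2/\lambda$.

Otherwise, let $l$ attain the maximum defining $s$. By (6), and since $C$ is large,
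$$A_j\le A_{j+l}+Cl(k_{j+l}-k_j)=A_{j+l}+Cl^2s.$$
One of $k_j$ and $k_{j+l}$ is at distance at least $ls/2$ from $k$. Applying (13) at that index gives
$$A_j\le\Omega-l^2s(\lambda s/16-C)\le\Omega-2Cs.$$
Thus $C_0=96C^2$ works in both cases. □

## 4. The second moment

The ordinary count of conflict free bases can have exponentially large relative variance, because such bases favour elements with few conflicts. Dani and Moore [8], following Achlioptas and Peres [1], cancel this effect by weighting. We use a version of their weights that allows unequal marginals, written in the likelihood ratio form familiar from block models [16].

**Lemma 7.** *For every $\eta\in(0,1)$ and $\Lambda\ge3$ there is $\beta>0$ with the following property. Let $\mu$ be a sub-Poisson distribution with marginals $z_e\le1/4$. Suppose that $z(B)\le v$ on its support and that $\min(\lambda,1)v\le\beta$. Let $\mathcal G$ be a family of sets such that independent samples $B,B'$ satisfy*
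$$\Pr\big[B,B'\in\mathcal G,\ |B\cap B'|=k\big]\le\exp\left(-\lambda\tbinom k2-\frac{\eta k}2-\frac\Lambda4\right)\tag{14}$$
*whenever $\lambda k\ge\Lambda$. Then $\mathcal G$ has a conflict free member with probability at least*
$$\mu(\mathcal G)^2\Big/\left(1+\frac2{\Lambda-2}+\frac4\eta\exp(-\Lambda/4)\right).$$

*Proof.* Put $a_e=z_e/(1-z_e)$ if $\lambda\le1$, and $a_e=0$ otherwise. Let $\xi_e(B)=1$ for $e\in B$, and $\xi_e(B)=-a_e$ for $e\notin B$. Let $\chi_{ef}$ be the indicator of $\{e,f\}\in S$, and define
$$X_B=\prod_{\{e,f\}}\left(1-\xi_e(B)\xi_f(B)\frac{\chi_{ef}-q}{1-q}\right),\qquad X=\sum_{B\in\mathcal G}\mu(B)X_B.$$
Then $\mathbb EX_B=1$, and $X_B=0$ if $B$ contains a conflict pair. By the Cauchy–Schwarz inequality, the desired probability is at least $\mu(\mathcal G)^2/\mathbb EX^2$.

Put $\zeta_e=\xi_e(B)\xi_e(B')$ and $\theta=q/(1-q)$. Averaging over the conflicts gives
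$$\mathbb E[X_BX_{B'}]=\Pi:=\prod_{\{e,f\}}(1+\theta\zeta_e\zeta_f).$$
Thus $\mathbb EX^2$ is the expectation of $\Pi$ restricted to the event $B,B'\in\mathcal G$. Write $Z=|B\cap B'|$, and note that $\mathbb EZ=\sum_ez_e^2\le v$. We show that the pairs with $\lambda Z\ge\Lambda$ contribute at most $(4/\eta)\exp(-\Lambda/4)$, and the others at most $1+2/(\Lambda-2)$. Throughout, $\beta$ is taken sufficiently small.

*Case 1: $\lambda>1$.* Here $\Pi=\exp(\lambda\binom Z2)$, so the first bound follows from (14). If $\lambda Z<\Lambda$, then $\Pi\le\exp(\Lambda^2)$, and $\Pi=1$ when $Z=0$. Since $\Pr[Z\ge1]\le\beta$, the second bound follows.

*Case 2: $\lambda\le1$.* Now $\theta\le2\lambda$ and $a_e\le2z_e\le1/2$, so every factor of $\Pi$ is nonnegative. Write $R=\sum_e\zeta_e=Z+U$, where
$$U=-a(B\triangle B')+\sum_{e\notin B\cup B'}a_e^2.$$
Then $|U|\le4v$. Apply $1+y\le\exp(y)$ first to all factors, and then only to the pairs not contained in $B\cap B'$. This gives the two estimates
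$$\Pi\le\exp(\lambda R^2),\qquad \Pi\le\exp\left(\lambda\tbinom Z2+8\lambda vZ+16\lambda v^2\right).\tag{15}$$

If $\lambda Z\ge\Lambda$, then $v\le Z$, and so $8\lambda vZ+16\lambda v^2\le24\beta Z\le\eta Z/4$. The first bound now follows by summing (14).

If $\lambda Z<\Lambda$, then $|R|\le2\Lambda/\lambda$. To estimate the tail of $R$, fix $B'$ and write
$$R=\sum_e\gamma_e(\mathbf 1_{e\in B}-z_e),\qquad\gamma_e=\frac{\xi_e(B')}{1-z_e}.$$
Here $|\gamma_e|\le2$, and $\sum_ez_e\gamma_e^2\le4z(B')+16\sum_ez_e^3\le8v$. By (9), for real $s$,
$$\ln\mathbb E\exp(sR)\le\sum_ez_e\big(\exp(s\gamma_e)-1-s\gamma_e\big)\le4vs^2\exp(2|s|).$$
For $0\le y\le2\Lambda/\lambda$, take $s=\pm\Lambda\lambda y$. The right side is then at most $4\beta\Lambda^2\exp(4\Lambda^2)\lambda y^2\le\lambda y^2$. Hence
$$\Pr[|R|\ge y]\le2\exp\big(-(\Lambda-1)\lambda y^2\big).$$
By the first estimate in (15), the pairs with $\lambda Z<\Lambda$ contribute at most
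$$1+\int_0^{2\Lambda/\lambda}2\lambda y\exp(\lambda y^2)\Pr[|R|\ge y]\,dy\le1+\frac2{\Lambda-2}.\qquad\square$$

*Proof of Theorem 1.* Take $\eta$, $\mu$ and $C_0$ from Section 3, and let $\mathcal G$ consist of all bases. Choose $\Lambda\ge\max(3,2C_0/\eta)$ so that the denominator in Lemma 7 is at most $1+\epsilon$, and take the corresponding $\beta$. By (10), we can choose $K$ so large that $\max_ez_e\le1/4$, $\min(\lambda,1)v\le\beta$ and $\ln(K/2)\ge\Lambda/2$.

If $\lambda k\ge\Lambda$, then $\Gamma\ge\Lambda/2$ and $C_0/\lambda\le\eta k/2$. So Lemma 6 gives (14). By Lemma 7, the instance is feasible with probability at least $1/(1+\epsilon)\ge1-\epsilon$. □

## 5. Optimal cost and lower bounds

Without conflicts, the cost of a minimum spanning tree of $K_n$ with independent uniform costs tends to $\zeta(3)$ [11]. Lemma 7 gives the corresponding value for a wide range of conflict densities.

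**Theorem 8.** *Let $G=K_n$ have independent uniform costs in $[0,1]$, independent of the conflicts. If $\exp(qn/2)/\ln n\to\infty$ and $\exp(qn/2)/n\to0$, then whp the optimal value of MSTC is $(1+o(1))\exp(qn/2-1)$.*

*Proof.* Put $d=\exp(\lambda n/2)\sim\exp(qn/2)$, and fix $\eta\in(0,1)$. The expected number of conflict free trees of cost at most $t$ is at most
$$n^{n-2}\,\frac{t^r}{r!}\exp\left(-\lambda\tbinom r2\right).$$
For $t=d\exp(-1-\eta)$, this is $\exp(-\eta n+o(n))$. This proves the lower bound.

For the upper bound, put $D=d\exp(5\eta-1)$ and $y_e=nc_e/D$. Give $e$ the weight $\omega_e=\exp(-y_e)$ if $y_e\le A$, and weight zero otherwise. The constant $A$ is chosen so that
$$\rho=1-\exp(-A)\qquad\text{and}\qquad\gamma=\frac{1-(A+1)\exp(-A)}{\rho}<1$$
satisfy $\gamma+\ln\rho\ge1-\eta$. For large $n$ we have $\mathbb E\omega_e=\rho D/n$ and $\mathbb E\omega_ey_e=\gamma\rho D/n$.

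On the space orthogonal to the constant vector, the weighted Laplacian has mean $\rho DI$. It is a sum of independent positive semidefinite matrices of norm at most 2. By the matrix Chernoff bound [18], for $0<\delta<1$ its eigenvalues lie in $(1\pm\delta)\rho D$ except with probability at most $2n\exp(-\delta^2\rho D/6)$. So whp they are all $(1+o(1))\rho D$. By Chebyshev's inequality, whp at most $ADn$ weights are positive and $\sum_e\omega_ey_e\sim\gamma\rho Dn/2$. Fix costs with these properties.

Let $\mu(B)\propto\omega^B$ on spanning trees. By the matrix-tree theorem, the normalizing sum is $(\rho D)^n\exp(o(n))$. By Kirchhoff's effective resistance formula, $z_e=(2+o(1))\omega_e/(\rho D)$ uniformly in $e$. We may therefore take $v=O(n/d)$, and then $\lambda v=O(\ln d/d)\to0$.

Let $\mathcal G$ consist of the trees in the support with $(\gamma-\eta)n\le y(B)\le n$. The mean of $y(B)$ is $(\gamma+o(1))n$, and its terms are at most $A$. Hence (9) and Markov's inequality give $\mu(\mathcal G)\to1$. Every $B\in\mathcal G$ has cost at most $D$ and satisfies
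$$\mu(B)\le\exp\big(-n\ln d-3\eta n+o(n)\big)\le\exp\left(-\lambda\tbinom r2-2\eta r\right).$$

It remains to check (14) for any fixed $\Lambda\ge3$. Let $\pi_k$ be its left side multiplied by $\exp(\lambda\binom k2)$. Let $\alpha\in(0,1/4)$ be a small constant. If $k=r-l$ with $l<\alpha r$, then $\lambda k\ge\ln d$. For a constant $C$ independent of $\alpha$, and $\alpha$ small enough,
$$\pi_k\le\binom rl\frac{(ADn)^l}{l!}\,d^{-l}\exp(-2\eta r)\le(C/\alpha)^{2\alpha r}\exp(-2\eta r)\le\exp(-\eta r).$$
If $\Lambda/\lambda\le k\le(1-\alpha)r$, then (9) gives $\Pr[Z\ge k]\le(3v/k)^k\le(3\lambda v)^k$. Hence
$$\pi_k\le(3\lambda v\,d^{1-\alpha})^k,\qquad\text{where }3\lambda v\,d^{1-\alpha}\to0.$$
Thus (14) holds for large $n$. Since $\Lambda$ is arbitrary, Lemma 7 gives a conflict free tree of cost at most $D$ whp. Finally, let $\eta\to0$. □

We compare these results with the tools of [19]. The bound $L^*$ dualizes all conflict constraints. The stronger bound $\ell^*$ retains a family of disjoint cliques of the conflict graph and dualizes the other conflicts. The MIF test reports infeasibility when these cliques, including singletons, partition $E$ into fewer than $n-1$ parts.

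**Theorem 9.** *Fix $\alpha\in(0,1)$. Consider simple graphs with $n\to\infty$ and $\sigma\ge1+4/\alpha$, and let $q\le n^{-\alpha}$. Whp, for every choice of cliques, the MIF test is inconclusive and $L^*\le\ell^*\le\sum_ec_ex_e$, where $x$ is as in Section 2.*

*Proof.* The expected number of cliques of size $j=\lfloor4/\alpha\rfloor+2$ in the conflict graph is at most $n^{2j-\alpha j(j-1)/2}\to0$. So whp every clique $Q$ has $|Q|\le\sigma$, and hence $x(Q)\le1$. Any partition into cliques then has at least $x(E)=n-1$ parts.

By the matroid intersection polytope theorem [10], $x$ is a convex combination of trees that respect the retained cliques. It also satisfies every dualized constraint. Hence each Lagrangian value is at most $\sum_ec_ex_e$. □

By (1), these instances are already infeasible whp when $q\ge3(\ln n)/n$. So the test misses the threshold by a polynomial factor.

In the setting of Theorem 8, the edges of cost at most $2(\ln n)/n$ whp form a graph of strength at least 9 [6]. Apply the same proof, with $\alpha=1/2$, to the point $x$ of this subgraph. It gives $\ell^*\le2\ln n$, which is a vanishing fraction of the optimum.

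## 6. The test problems

The graphs tested in [19] are too sparse for our asymptotic results, but (1) holds at every size. Assume that the $p$ conflict pairs are chosen uniformly. The matrix-tree theorem and the inequality of arithmetic and geometric means give
$$\Pr[\text{feasible}]\le\frac1n\left(\frac{2m}{n-1}\right)^{n-1}\left(1-\binom{n-1}2\Big/\binom m2\right)^p.$$
Let $p_0$ be the value of $p$ at which the right side equals one. Table 1 compares $p_0$ with the undecided instances.

| $n$ | $m$ | $p_0$ (approx.) | undecided, $p<p_0$ | undecided, $p>p_0$ |
|---|---|---|---|---|
| 50 | 200 | 1625 | none | 1990, 2985 |
| 100 | 300 | 1518 | 897, 1344 | 2242 |
| 100 | 500 | 5656 | none | 6237, 12474, 18711 |
| 200 | 400 | 958 | 798 | none |
| 200 | 600 | 3034 | 1797 | 3594, 5391, 8985 |
| 200 | 800 | 6436 | 3196, 6392 | 9588, 15980, 31960 |
| 300 | 800 | 3303 | 3196 | 6392 |
| 300 | 1000 | 6021 | 4995 | 9990, 14985, 24975 |

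TABLE 1. The 24 undecided instances of [19].

For each of the 16 entries in the last column, the bound is below $10^{-9}$. This is a statement about the random generator, and it does not certify any individual instance.

## 7. Concluding Remarks

For graphs and matroids of large strength, counting the bases of the principal contractions determines the feasibility threshold under random conflicts. Our proof shows that a conflict free base exists, but it gives no efficient way to find one. It would be interesting to know how close to the threshold a polynomial time algorithm can succeed. We also leave open the threshold for graphs of small strength, and the extension of Theorem 8 to arbitrary graphs and costs.
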